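# A Short Proof of the Decomposition Theorem for Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's decomposition theorem splits an influence diagram at its last decision into a tail, which yields an optimal rule for that decision, and a body, which yields the other optimal rules and the optimal expected value. This paper gives a short, self-contained proof in the original setting: regular, no-forgetting diagrams with finitely many values per variable and additive utility. The utility of the tail differs from its evaluation functional by a term that has mean zero under every policy. Once this term is discarded, the theorem follows from a pointwise inequality. The proof uses no conditional independence result and never conditions on an observation, so zero probabilities need no separate treatment.

**Keywords:** Decision analysis, influence diagrams, Bayesian networks, decomposition.

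## 1 Introduction

Influence diagrams (Howard and Matheson 1984) describe sequential decision problems graphically. They can be evaluated by removing nodes (Shachter 1986), by local computation with potentials (Shenoy 1992, Jensen *et al* 1994), or by posing queries to a Bayesian network (Cooper 1988, Shachter and Peot 1992).

Zhang (1996, 1998), building on Zhang, Qi and Poole (1994), showed how to confine those queries to small parts of the diagram. His decomposition theorem applies to finite, regular, no-forgetting diagrams with additive utility. It states that the last decision can be optimized in a subnetwork called the tail, and that the remaining problem is a smaller influence diagram called the body.

The original proof turns utilities into probabilities, shows that conditional probabilities in the tail agree with those in the whole diagram, and reassembles the expected utility one observation at a time. We instead fix a policy, keep its joint distribution, and change only the function being averaged. Write $F_1$ and $F_2$ for the utilities outside and inside the tail, and $e$ for the evaluation functional of the tail. The argument is

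$$
E[F_1+F_2]\;=\;E[F_1+e]\;\le\;E[F_1+\max_d e].
$$

The right side is an expected value of the body, and a rule that maximizes $e$ attains it. The ingredients are classical. Our contribution is to arrange them so that the intermediate results of earlier proofs are not needed.

Sections 2 and 3 fix notation and record one elementary fact. Section 4 proves the theorem, Section 5 draws its consequences for evaluation, and Section 6 gives an example. Section 7 compares the proof with earlier ones, and Section 8 concludes.

## 2 Influence diagrams

An *influence diagram* $\mathcal N$ is a finite directed acyclic graph whose nodes are divided into random nodes $C$, decision nodes $D$ and value nodes $V$. We write $\pi_x$ for the set of parents of $x$. Random and decision nodes are variables with finite, nonempty ranges. A random node $c$ carries a conditional probability $P(c\mid\pi_c)$, which may have zero entries. A value node $v$ has no children and carries a real function $f_v(\pi_v)$.

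The diagram is assumed *regular*: some directed path passes through all decision nodes. The last of them is the *tail decision node*. The diagram is also assumed *no-forgetting*: if decision $d'$ precedes decision $d$, then $\{d'\}\cup\pi_{d'}\subseteq\pi_d$.

A *decision rule* for $d$ is a map $\delta$ from values of $\pi_d$ to values of $d$. A *policy* $\Delta$ selects a rule for every decision node. Given $\Delta$, the *factor* of a decision node $d$ with rule $\delta$ is the indicator of $d=\delta(\pi_d)$, and the factor of a random node $c$ is $P(c\mid\pi_c)$. The product of all factors is a distribution $P_\Delta$ on $C\cup D$. We write $E_\Delta[g]$ for the expectation of a function $g$ under $P_\Delta$, and put

$$
E_\Delta[\mathcal N]=E_\Delta\Big[\sum_{v\in V}f_v\Big],\qquad E[\mathcal N]=\max_\Delta E_\Delta[\mathcal N].
$$

A policy is *optimal* if it attains the maximum. A rule is *optimal* if it belongs to some optimal policy. A diagram without decision nodes has just the empty policy.

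## 3 Technical preparations

Call a set of nodes *ancestral* if it contains the parents of each of its members. The following fact is standard.

**Proposition 1** *If $A$ is ancestral, the marginal of $P_\Delta$ on $A\setminus V$ is the product of the factors of the nodes in $A\setminus V$.*

**Proof:** Sum out the variables outside $A$, children before parents. None of them has a child in $A$. So each, when its turn comes, occurs only in its own factor, and that factor sums to one. $\square$

## 4 The decomposition theorem

Let $d$ be the tail decision node of $\mathcal N$, and abbreviate $\pi_d$ to $\pi$. The objects defined in Sections 4.1–4.3 are Zhang's.

### 4.1 Downstream and upstream sets

The *family* of a node consists of the node and its parents. The *moral graph* joins two nodes whenever they lie in a common family. Delete $\pi$ from the moral graph. The connected component of $d$ is the *downstream set* $X_2$, and the other remaining nodes form the *upstream set* $X_1$. Thus

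$$
\text{no family meets both } X_1 \text{ and } X_2. \tag{1}
$$

Let $\pi_{d,2}$ consist of the nodes of $\pi$ that have a parent in $X_2$. Every decision node other than $d$ has its whole family in $\pi$, by no-forgetting. It therefore belongs to neither $X_2$ nor $\pi_{d,2}$.

Let $Y=C\cap X_2$. For $i=1,2$, let $F_i$ be the sum of $f_v$ over the value nodes in $X_i$. The total utility is $F_1+F_2$.

### 4.2 Tails

The *tail* $\mathcal T$ has nodes $X_2\cup\pi$ and retains the conditional probabilities of the nodes in $Y\cup\pi_{d,2}$. Denote their product by

$$
t=\prod_{c\in Y\cup\pi_{d,2}}P(c\mid\pi_c).
$$

By (1), both $t$ and $F_2$ are functions of $Y$, $\pi$ and $d$ only. The *evaluation functional* of the tail is the weighted average

$$
e(\pi,d)=\frac{\sum_Y t\,F_2}{\sum_Y t}. \tag{2}
$$

Where the denominator is zero, give $e$ any real value. Every $t$ in the sum is then zero, so in all cases

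$$
\sum_Y t\,(F_2-e)=0. \tag{3}
$$

*Remark on notation.* Zhang writes the functional as $\sum_v P_{\mathcal T}(v{=}1\mid\pi,d)M_v$. There each value node $v\in X_2$ is made binary with $P(v{=}1\mid\pi_v)M_v=f_v$ for a constant $M_v$, and the nodes outside $Y\cup\pi_{d,2}\cup V$ get weight one. Summing the product of the tail's weights gives $P_{\mathcal T}(\pi,d)=\sum_Y t$ and $P_{\mathcal T}(v{=}1,\pi,d)M_v=\sum_Y t f_v$. His expression is therefore (2) wherever it is defined. The uniform weights of the 1998 version cancel in the ratio.

### 4.3 Bodies

Let $A$ consist of $X_1$, $\pi$ and all ancestors of $\pi$. It is ancestral, because by (1) the parents of a node in $X_1$ lie in $X_1\cup\pi$. It contains every decision node except $d$, which is excluded by acyclicity. Its value nodes are those of $X_1$.

The *body* $\mathcal B$ is the restriction of $\mathcal N$ to $A$, together with a new value node $u$ that has parents $\pi$ and value function

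$$
f_u(\pi)=\max_d e(\pi,d).
$$

Its total utility is $F_1+f_u$. Its decision nodes keep their parents, so it is again regular and no-forgetting. The policies of $\mathcal N$ are the pairs $(\Delta_1,\delta)$, where $\Delta_1$ is a policy of $\mathcal B$ and $\delta$ is a rule for $d$.

### 4.4 The theorem and its proof

**Theorem 1** (Zhang's decomposition theorem) *Let $\mathcal N$ be a finite, regular, no-forgetting influence diagram with tail decision node $d$. Let $\delta^*$ be any rule with $\delta^*(\pi)\in\arg\max_d e(\pi,d)$ for every value of $\pi$.*

1. *The rule $\delta^*$ is optimal for $d$.*
2. *A rule for a decision node $d'\ne d$ is optimal in $\mathcal N$ if and only if it is optimal in $\mathcal B$. Moreover, a policy $\Delta_1$ is optimal for $\mathcal B$ if and only if $(\Delta_1,\delta^*)$ is optimal for $\mathcal N$.*
3. *$E[\mathcal N]=E[\mathcal B]$.*

The two sentences of item 2 are the formulations of Zhang (1996) and Zhang (1998) respectively.

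**Proof:** Fix a policy $\Delta=(\Delta_1,\delta)$ and write $P_\Delta=s\,t$. Here $s$ is the product of the factors of $d$ and of the variables in $X_1\cup(\pi\setminus\pi_{d,2})$. By (1) and the definition of $\pi_{d,2}$, none of these nodes has a family that meets $Y$. So $s$ does not involve $Y$, and (3) gives

$$
E_\Delta[F_2-e]=\sum_{(C\cup D)\setminus Y}s\,\sum_Y t\,(F_2-e)=0 .
$$

Consequently

$$
E_\Delta[\mathcal N]=E_\Delta[F_1+e]\;\le\;E_\Delta[F_1+f_u]=E_{\Delta_1}[\mathcal B]. \tag{4}
$$

The last equality is Proposition 1, since $F_1+f_u$ involves only variables in $A$. The inequality is an equality when $\delta=\delta^*$, since then $e=f_u$ with probability one.

Maximizing (4) over policies gives item 3. If $\Delta_1$ is optimal for $\mathcal B$, then $(\Delta_1,\delta^*)$ has value $E[\mathcal B]=E[\mathcal N]$ and is optimal for $\mathcal N$. This proves item 1. Conversely, if $(\Delta_1,\delta)$ is optimal for $\mathcal N$, then (4) gives $E_{\Delta_1}[\mathcal B]\ge E[\mathcal N]=E[\mathcal B]$, so $\Delta_1$ is optimal for $\mathcal B$. These two implications prove both sentences of item 2. $\square$

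## 5 Evaluating influence diagrams

Theorem 1 justifies the following procedure. Compute $e$ from the tail, record $\delta^*$, replace the diagram by its body, and repeat until no decision node is left. By induction, the recorded rules form an optimal policy, and the expected value of the final diagram is $E[\mathcal N]$.

The slack in (4) also identifies all optimal policies.

**Corollary 1** *In the setting of Theorem 1, $(\Delta_1,\delta)$ is optimal for $\mathcal N$ if and only if $\Delta_1$ is optimal for $\mathcal B$ and $\delta(\pi)$ maximizes $e(\pi,\cdot)$ at every value of $\pi$ that has positive probability in $\mathcal B$ under $\Delta_1$.*

**Proof:** Let $\Delta=(\Delta_1,\delta)$. The two equalities in (4), with item 3, give

$$
E[\mathcal N]-E_\Delta[\mathcal N]=\big(E[\mathcal B]-E_{\Delta_1}[\mathcal B]\big)+E_\Delta\big[f_u(\pi)-e(\pi,\delta(\pi))\big].
$$

The first term is nonnegative. The second averages a nonnegative function of $\pi$, and by Proposition 1 the distribution of $\pi$ is the one it has in $\mathcal B$. The two terms vanish exactly under the stated conditions. $\square$

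## 6 An example

A hidden bit $h$ is uniformly distributed. Decision $d_1$ is *test* or *skip*. After *test*, a report $r$ equals $h$ with probability $3/4$ and $1-h$ otherwise. After *skip*, the report is *none*. Decision $d$ observes $d_1$ and $r$ and guesses $h$. Value node $v_1$ pays 1 for skipping, and value node $v_2$ pays 8 for a correct guess. Otherwise they pay 0.

Here $X_1=\{v_1\}$, $X_2=\{d,h,v_2\}$ and $\pi_{d,2}=\{r\}$, so $t=P(h)P(r\mid d_1,h)$. For $r\in\{0,1\}$, formula (2) gives $e(\textit{test},r,d)=6$ if $d=r$ and $2$ if $d\neq r$. It also gives $e(\textit{skip},\textit{none},d)=4$. The other entries have denominator zero and may be filled in arbitrarily.

The body has nodes $d_1,h,r,v_1,u$. In it, testing is worth $0+6$ and skipping is worth $1+4$. It is therefore optimal to test and then follow the report, and $E[\mathcal N]=6$.

## 7 Comparisons with existing proofs

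### 7.1 Zhang's proof

Zhang (1996) derives the theorem from four propositions. The first and fourth concern pruning, and correspond to our one application of Proposition 1. The second expresses expected utilities as probabilities. The third, which carries the main computation, equates conditional probabilities given $\pi$ in the diagram and in the tail.

We keep the separation of upstream from downstream factors that begins that computation, but need neither the second nor the third proposition. Quasi-Bayesian networks, the rescaling of utilities and the expansion over values of $\pi$ disappear from the argument.

Avoiding conditioning also removes a case distinction. Any value of $\pi$ that contradicts an earlier decision rule has probability zero, so conditional probabilities given $\pi$ are routinely undefined. Identity (3) holds at every value.

### 7.2 Proofs by node removal and local computation

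Replacing a utility by its average over unobserved variables is the basis of node removal (Shachter 1986). The quotient (2) is the marginalization of utility potentials used by Jensen *et al* (1994) and Nilsson and Lauritzen (2000), following Shenoy (1992). Identity (3) is that quotient with its denominator cleared.

These methods transform the probabilities along with the utilities, and their proofs must account for this. Node removal uses arc reversals when a hidden node has observed children. Jensen *et al* argue by induction over the eliminated variables. They rely on their Lemma 1, stated without proof, that a marginalized probability potential is constant in the decision being maximized.

The closest short argument we know is Theorem 5 of Nilsson and Lauritzen (2000), which shows that messages arriving through parents of a decision can be ignored when optimizing it. It too must show that a probability marginal is constant in the decision. For global optimality it depends on their Theorem 1 about extremal decisions, which is formulated through d-separation and proved in a companion paper (see Lauritzen and Nilsson 2001). Their framework allows limited memory and is in that respect more general than ours.

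In (4), the maximum is taken inside an expectation whose distribution stays fixed. We therefore never have to show that $\sum_Y t$ is constant in $d$, and we need no induction over eliminations and no separation theorem. The pattern of a pointwise bound attained by a greedy rule is the verification argument of dynamic programming (Bellman 1957). The identity in Corollary 1 is a one-step analogue of the performance difference lemma (Kakade and Langford 2002).

## 8 Conclusions

For finite, regular, no-forgetting influence diagrams with additive utility, the decomposition theorem follows from two summations and the inequality $e\le\max_d e$. One summation discards a term of mean zero, and the other discards the nodes outside the body. The proof allows zero probabilities, ties and utilities of either sign. Zhang's further reductions of the tail and body, and his efficiency comparisons, are separate from the theorem and have not been re-examined here.
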